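# Each Missing Action Squares the Worst-Case Sample Complexity of Imitation with a Single Soft Q-Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse soft-Q learning represents reward and policy by one Q-function, and has been proposed for demonstrations that contain no actions. We determine the statistical cost of this representation. We consider finite MDPs with unknown dynamics and arbitrarily many states. The expert is soft-optimal for a state-only reward, and its Q-function lies in a known class of size $2^m$ with state values bounded by $B\ge16$. The learner can run reward-free episodes but cannot reset to demonstrated states. Suppose there are two actions, and the demonstrations hide the actions at $k\ge1$ time steps. With $n$ demonstrations and $n$ episodes, the minimax squared Hellinger error is

$$\Theta\Big(\min\Big\{1,\;B^2\big(m/(B^2n)\big)^{2^{-k}}\Big\}\Big),$$

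with constants independent of $k$ and the horizon. Each hidden action therefore squares the normalized sample complexity. With all actions hidden, $B\ge32$ and a fixed discount $\gamma\ge1/2$, the rate is $(\log n)^{-\log_2(1/\gamma)}$. In contrast, if the episodic learner observes rewards in its own episodes, a single bounded, realizable Q-class gives polynomial sample complexity with every expert action hidden.

## 1 Introduction

Inverse reinforcement learning traditionally maintains two models, a reward and a policy [2, 3, 4]. IQ-Learn [1] showed that one soft Q-function can stand for both: the policy is its softmax and the reward is its Bellman residual. For rewards that depend only on the state, the same work proposed an objective that uses no expert actions, and proved monotonic improvement for an idealized version of it [1, §5.4, §C.4].

This raises a basic question. If a small class contains the expert's Q-function, can the expert be learned from its states? With actions, behavioral cloning achieves error $O(m/n)$ for a class of size $2^m$ [6]. Without actions, the available model-free guarantees for general classes assume closure under Bellman backups [7, 8].

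We answer the question with matching upper and lower bounds. The difficulty is that an implicit reward cannot be evaluated at a demonstrated state without knowing the dynamics there. An error too small to detect at one step can then conceal a much larger error at the next.

Our contributions are the following.

- We find the minimax rate for every number $k$ of hidden actions, when the expert is soft-optimal for a state-only reward and the learner has reward-free episodes (Theorem 3.3). The rate is sharp in the class size, the value range and the number of demonstrations. It is sharp in the number of episodes when the action count is fixed.
- We find the rate in the discounted setting of [1] for $\gamma\ge1/2$. We also show that transitions sampled from the expert's occupancy measure admit no guarantee uniform over state spaces (Section 4.3).
- We show that observing rewards in the learner's own episodes makes the episodic problem polynomial, without a reward class, completeness or coverage (Theorem 5.1).

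**Table 1.** Worst-case error with one realizable soft Q-class, $n$ demonstrations, $n$ episodes and two actions. The bounds on $B$ and $\gamma$ are those of the cited results.

| Expert data | Own rewards seen | Error | Reference |
|---|---|---|---|
| All actions shown | no | $O(m/n)$ | [6] |
| $k$ actions hidden | no | $\Theta(\min\{1,B^2(m/B^2n)^{2^{-k}}\})$ | Theorem 3.3 |
| State trajectories, discounted | no | $\Theta((\log n)^{-\log_2(1/\gamma)})$ | Theorem 4.1 |
| Occupancy samples, discounted | no | return gap does not vanish | Proposition 4.2 |
| State trajectories, episodic | yes | $\tilde O(H^4B\sqrt{m/n})$ | Theorem 5.1 |

## 2 Background

**Preliminaries.** An episodic MDP has finite, disjoint layers of states $\mathcal S_1,\dots,\mathcal S_{H+1}$, at most $A$ actions, an initial law and a transition kernel $P$. A policy $\pi$ induces a law $\mathbb P^\pi$ on trajectories $(s_1,a_1,\dots,s_H,a_H,s_{H+1})$. Except in Section 5, the reward $r(s)$ depends only on the state. The return is $J(\pi)=\mathbb E_\pi\sum_t r(s_t)$.

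We write $\mathcal H$ for entropy and $d(p,q)=1-\sum\sqrt{pq}$ for squared Hellinger distance. Recall that $\sqrt d$ is a metric and that $\mathrm{TV}^2\le2d\le\mathrm{KL}$.

**Soft Q-functions.** Set $V^*=r$ on the last layer. On the other layers let

$$Q^*(s,a)=r(s)+\mathbb E[V^*(s')\mid s,a],\qquad V^*(s)=\log\sum_a e^{Q^*(s,a)}.$$

The expert is $\pi_E=\exp(Q^*-V^*)$. We write $\mathbb P^E$ and $\mathbb E_E$ for its law and expectation, and $\rho_t$ for the law of its state $s_t$.

A candidate $Q$ consists of action values on the first $H$ layers and state values on the last. It defines $V_Q$ and $\pi_Q$ by the same formulas. The learner knows a class $\mathcal Q$ with

$$Q^*\in\mathcal Q,\qquad|\mathcal Q|\le2^m,\qquad|V_Q|\le B\ \text{ for all }Q\in\mathcal Q,$$

where $m\ge1$ is an integer and $B\ge1$.

**Imitation with missing actions.** The learner receives $N\ge1$ independent expert trajectories. The actions at a fixed set $U=\{t_1<\dots<t_k\}$ of steps are deleted. It may also run $M\ge1$ adaptively chosen episodes from the initial law, in which it sees states and its own actions. It never sees rewards. It outputs any policy $\hat\pi$. The minimax risk is

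$$\mathfrak M=\sup_{\mathcal S,\,\mathcal Q}\ \inf_{\text{learner}}\ \sup_{\text{MDP with }Q^*\in\mathcal Q}\ \mathbb E\,d(\mathbb P^{\hat\pi},\mathbb P^E).$$

## 3 Implicit-Reward Framework

We begin with a single step. Suppose the learner reaches layer $t$ with state law $\nu$. Consider the entropy-regularized matching objective

$$\mathcal L_\nu(Q)=\max_{Q'\in\mathcal Q}\Big\{\mathbb E_{\rho_{t+1}}V_{Q'}-\mathbb E_{s\sim\nu,\,a\sim\pi_Q,\,s'\sim P}V_{Q'}(s')\Big\}-\mathbb E_\nu\mathcal H(\pi_Q(\cdot|s)).\tag{1}$$

It involves neither expert actions nor rewards.

**Lemma 3.1.** For every $Q\in\mathcal Q$,

$$\mathbb E_\nu\,\mathrm{KL}\big(\pi_Q(\cdot|s)\,\|\,\pi_E(\cdot|s)\big)\le\mathcal L_\nu(Q)-\mathcal L_\nu(Q^*)+4B\,\mathrm{TV}(\nu,\rho_t).$$

The left side is quadratic in the new error, while the last term is linear in the old one. A squared error $e$ can thus become $B\sqrt e$ after one step. The next result shows that no learner avoids this.

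**Proposition 3.2.** Let $B\ge16$, $b=B/16$ and $c_k\in(0,1]$. Define $c_{j-1}=c_j^2/b$ for $j=k,\dots,1$. If $\min\{N,M\}\le m/c_0^2$, then $\mathfrak M\ge c_k^2/50$. The hard instances have two actions and rewards bounded by $2B$.

Together they give our main result.

**Theorem 3.3.** There are universal constants $c,C>0$ with the following property. Let $B\ge16$, $A\ge2$ and $1\le k\le H$, let $U$ be any set of $k$ steps, and put

$$\varphi(n)=\min\Big\{1,\ B^2\Big(\frac m{B^2n}\Big)^{2^{-k}}\Big\}.$$

Then

$$c\,\varphi(\min\{N,M\})\ \le\ \mathfrak M\ \le\ C\,\varphi(\min\{N,M/A\}).$$

For small $\varepsilon$, reaching error $\varepsilon$ therefore takes $(m/B^2)\,\big(\Theta(B^2/\varepsilon)\big)^{2^k}$ demonstrations. Setting $k=0$ in the formula recovers the behavioral cloning rate. Setting $k=H$ gives a sample complexity doubly exponential in the horizon.

The obstruction also affects ordinary return, and unlimited practice does not remove it.

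**Corollary 3.4.** For every $k\ge1$, every $M$ and every $N\le4^{2^k}$, there is a problem with two actions, $|\mathcal Q|=2$, $B=16$ and $|r|\le20$ on which every learner has worst-case expected gap $J(\pi_E)-J(\hat\pi)\ge1/8$.

For example, five hidden actions can defeat $2^{64}$ demonstrations. The proofs are in Appendices A and B.

## 4 Approach

### 4.1 Forward estimation

The upper bound is attained by an entropy-regularized version of the forward training of [7].

> **Algorithm 1: Forward soft-Q matching**
>
> 1. Choose $\bar Q\in\mathcal Q$ to maximize the likelihood of the visible expert actions. Use $\pi_{\bar Q}$ at all steps outside $U$.
> 2. For $t=t_1,\dots,t_k$:
>    - Run $\lfloor M/k\rfloor$ episodes with the rules chosen so far and a uniform action at step $t$.
>    - Estimate (1) by sample averages, weighting that action by $|\mathcal A|\,\pi_Q(a|s)$.
>    - At step $t$, use $\pi_Q$ for a minimizer $Q$ of the estimate.

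### 4.2 Hard instances

Take two candidates that prefer opposite actions, each with strength $c$. Their action laws differ by about $c$, but their expected next values differ by only about $c^2$.

The environment stores a noisy copy of the action in a bit that no member of $\mathcal Q$ reads. At the next hidden step, the reward depends on this bit. Its bias of order $c$ can cancel a difference of order $Bc$ in next values. That is enough to conceal a new preference of strength $\sqrt{Bc}$, which is stored in turn.

We arrange for the cancellation to hold for the joint law of the visible trajectory. Only the first and weakest preference leaves any evidence.

### 4.3 Discounted problems

Now let the MDP be stationary, with $Q^*(s,a)=r(s)+\gamma\,\mathbb E[V^*(s')\mid s,a]$ and $J(\pi)=\mathbb E_\pi\sum_t\gamma^{t-1}r(s_t)$. All expert actions are hidden. Trajectories may be arbitrarily long, and the output policy may depend on time. Let $\mathbb P^\pi_t$ be the law of $(s_1,a_1,\dots,s_t,a_t)$, and use the loss

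$$(1-\gamma)\sum_{t\ge1}\gamma^{t-1}d(\mathbb P^{\hat\pi}_t,\mathbb P^E_t).$$

**Theorem 4.1.** Fix $\gamma\in[1/2,1)$, $B\ge32$, $m\ge1$ and $A\ge2$. As $n=\min\{N,M\}\to\infty$, the minimax risk is $\Theta\big((\log n)^{-\log_2(1/\gamma)}\big)$, with constants depending on the fixed parameters.

At $\gamma=0.99$ the exponent is about $0.0145$. Even this rate relies on knowing when each demonstrated state occurred.

**Proposition 4.2.** Let $\gamma\in[1/2,1)$. Suppose the expert data are independent transitions $(s,s')$, with $s$ drawn from the expert's discounted occupancy measure. For any finite budgets of expert transitions and environment steps, there is a problem with two actions, $|\mathcal Q|=2$ and $B=32$ on which every learner has worst-case expected gap $J(\pi_E)-J(\hat\pi)\ge\frac3{4(1-\gamma)}$.

These results do not contradict [1]. Its state-only objective averages over $s\sim\rho_E$, $a\sim\pi$ and $s'\sim P(\cdot|s,a)$, so it queries the dynamics at demonstrated states. With that access one can take $\nu=\rho_t$ in Lemma 3.1, and the last term vanishes. Our lower bounds show that ordinary episodes cannot stand in for such access.

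## 5 Learning with Reward Feedback

Return to the episodic setting, with all expert actions hidden. Allow any reward $r(s,a)$, so that $Q^*(s,a)=r(s,a)+\mathbb E[V^*(s')\mid s,a]$. Suppose the learner's own episodes reveal $r(s_t,a_t)$. Demonstrations still contain only states, and no reward class is given.

**Theorem 5.1.** Assume in addition that $|Q|\le B$ for all $Q\in\mathcal Q$. Let $\varepsilon,\delta\in(0,1)$ and $L=m+\log(H/\delta)$. With

$$N=O(A^2H^4B^2L/\varepsilon^2),\qquad M=O(A^3H^8B^2L/\varepsilon^2),$$

Algorithm 2 returns $\hat\pi$ with $d(\mathbb P^{\hat\pi},\mathbb P^E)\le\varepsilon$, with probability at least $1-\delta$.

Reward feedback alone needs exponentially many episodes, as a binary tree with one rewarding leaf shows. State-only demonstrations alone need doubly exponentially many samples, by Theorem 3.3. The combination is polynomial.

The algorithm compares two candidates only for as long as both stay near the current policy $\mu$. Put $\alpha=1/(128AH)$ and

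$$D_t(\pi,\pi')=\sum_{u\le t}d\big(\pi(\cdot|s_u),\pi'(\cdot|s_u)\big).$$

For a pair $(Q,Q')$, let $\tau$ be the first $t$ at which $D_t(\pi_Q,\mu)>4\alpha$ or $D_t(\pi_{Q'},\mu)>4\alpha$. Set $\tau=H$ if there is no such $t$. This time depends only on states, so it can be computed on demonstrations. Define

$$\Delta=V_Q-V_{Q'},\qquad\Xi_Q=\sum_{t\le\tau}\big(Q(s_t,a_t)-r(s_t,a_t)-V_Q(s_{t+1})\big),$$

$$T(Q,Q')=\mathbb E_{\pi_Q}\big[\Delta(s_{\tau+1})+\Xi_Q\big]-\mathbb E_{\pi_{Q'}}[\Xi_Q]-\mathbb E_E\big[\Delta(s_{\tau+1})\big].\tag{2}$$

> **Algorithm 2: Stopped soft-Q comparison**
>
> Start from any $\mu=\pi_Q$ with $Q\in\mathcal Q$. Repeat $H$ times, then return $\mu$.
>
> 1. Run $\lfloor M/H\rfloor$ episodes with $\tilde\mu=(1-\frac1{2H})\mu+\frac1{2H}\mathrm{Unif}$.
> 2. Estimate the first two terms of (2) by importance sampling up to $\tau$, using median-of-means. Estimate the third from the demonstrations.
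> 3. Set $\mu=\pi_Q$ for a $Q$ minimizing $\max_{Q'}\hat T(Q,Q')$.

The proof is in Appendix D.

## 6 Related Work

**Classical IL.** The expert model is maximum causal entropy [2], and (1) is a one-step form of the regularized matching objective of [3]. Parameterizing inverse RL by values goes back at least to [5]. AIRL [4] keeps an explicit state reward next to its value function.

**Imitation from observations.** The closest work is FAIL [7], from which Algorithm 1 takes its forward structure and value discriminators. Its bound includes an inherent Bellman error, which need not vanish under realizability. Song, Bagnell and Singh [8] add reward feedback and obtain polynomial bounds under completeness and realizability of $Q^\pi$ for all deterministic policies. They allow more general demonstrators than Theorem 5.1, which needs a soft-optimal demonstrator but only its one Q-function. MobILE [9] learns a dynamics model and proves a separation from action-labelled imitation in the number of actions.

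**Value-based IL and realizability.** Moulin, Neu and Viano [10] and Viano et al. [11] study imitation under value realizability with expert actions available. Singly exponential barriers are known for RL with linear $Q^*$ [12] and for policy learning without completeness [13]. We know of no earlier result giving the exponent $2^{-k}$.

Hiding information in states that never recur is a standard device, used for instance in [7, Theorem 3.2]. Pairwise comparison under realizability appears in [14], and stopping times are used for selective imitation in [15]. We also use Assouad's method and median-of-means [16].

## 7 Discussion and Outlook

The map between rewards and Q-functions is a bijection, but it depends on the dynamics. A class of two Q-functions can therefore correspond to an enormous class of rewards. When actions are missing and rewards are never seen, the cost of this is the rate of Theorem 3.3.

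The lower bounds are worst-case statements. They use stochastic transitions, large state spaces and very weak early preferences, and they do not predict failure on any particular benchmark. Both algorithms enumerate $\mathcal Q$, so we make no claim of computational efficiency. The factor $A$ in the episode budget and the powers of $H$ in Theorem 5.1 may be improvable.

## Appendix A: Upper Bound

**Proof of Lemma 3.1.** Let $\xi=2B\,\mathrm{TV}(\nu,\rho_t)$. For every $Q'$,

$$\big|\mathbb E_{\rho_{t+1}}V_{Q'}-\mathbb E_{\nu,\pi_E}V_{Q'}(s')\big|\le\xi.$$

Hence $\mathcal L_\nu(Q^*)\le\xi-\mathbb E_\nu\mathcal H(\pi_E)$. Because the reward depends only on the state,

$$\mathbb E[V^*(s')\mid s,a]=\log\pi_E(a|s)+V^*(s)-r(s).\tag{3}$$

Choose $Q'=Q^*$ in (1). The terms $V^*(s)-r(s)$ cancel between the two policies, leaving

$$\begin{aligned}\mathcal L_\nu(Q)&\ge-\xi+\mathbb E_\nu\Big[\sum_a(\pi_E-\pi_Q)\log\pi_E-\mathcal H(\pi_Q)\Big]\\&=-\xi+\mathbb E_\nu\big[\mathrm{KL}(\pi_Q\|\pi_E)-\mathcal H(\pi_E)\big].\end{aligned}$$

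Subtracting the two bounds proves the lemma. ∎

**Proof of the upper bound in Theorem 3.3.** Put $n=\min\{N,M/A\}$, $M_0=\lfloor M/k\rfloor$ and $n'=\min\{N,M_0/A\}$. If $M\ge k$, then $n'\ge n/(2k)$. Note that $(2k)^{2^{-k}}\le\sqrt2$. If $M<k$ or $m>n'$, then $\varphi(n)\ge1/\sqrt2$ and the claim is trivial. So assume $M\ge k$ and $m\le n'$.

Let $\pi^{(j)}$ use the learned rules outside $U$ and at $t_1,\dots,t_j$, and use $\pi_E$ at the remaining steps. Put $e_j=d(\mathbb P^{\pi^{(j)}},\mathbb P^E)$. Then $\pi^{(k)}=\hat\pi$.

*Visible actions.* For fixed $Q$, let $\mathbb P_Q$ be the law obtained by using $\pi_Q$ outside $U$ and $\pi_E$ on $U$. Its likelihood ratio against $\mathbb P^E$ is $\prod_{t\notin U}\pi_Q(a_t|s_t)/\pi_E(a_t|s_t)$. If $\bar Q=Q$, the product of these ratios over the demonstrations is at least one. By Markov's inequality for its square root, this has probability at most $(1-d(\mathbb P_Q,\mathbb P^E))^N$. Thus $\Pr(e_0>u)\le2^me^{-Nu}$, and $\mathbb Ee_0\le2m/N$.

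*Hidden actions.* At step $t_j$, the roll-in law $\nu$ is the state law under $\pi^{(j-1)}$. Hence $\mathrm{TV}(\nu,\rho_{t_j})\le\sqrt{2e_{j-1}}$.

Let $\zeta_j=\max_Q|\hat{\mathcal L}_\nu(Q)-\mathcal L_\nu(Q)|$. The demonstration averages in (1) do not depend on $\nu$, and their summands are bounded by $B$. The episodes are fresh given $\nu$. Their weighted summands are bounded by $AB$ and have second moment at most $AB^2$. The entropies lie in $[0,\log A]$. Bernstein's inequality, a union bound over at most $4^m$ pairs, and $m\le n'$ give

$$\mathbb E\zeta_j\le C_1B\sqrt{m/n'}$$

for a universal constant $C_1$.

The policies $\pi^{(j)}$ and $\pi^{(j-1)}$ differ at one step. Their trajectory distance is therefore the $\nu$-average of the distance between their rules at that step. By Lemma 3.1 and $d\le\mathrm{KL}/2$, it is at most $\zeta_j+2B\sqrt{2e_{j-1}}$. The triangle inequality for $\sqrt d$ gives

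$$e_j\le2e_{j-1}+2\zeta_j+4B\sqrt{2e_{j-1}}\le8B\sqrt{e_{j-1}}+2\zeta_j.$$

Set $G=(8+2C_1)B$, $\varepsilon_0=2m/n'$ and $\varepsilon_j=G\sqrt{\varepsilon_{j-1}}$. This sequence is nondecreasing because $\varepsilon_0\le G^2$. Jensen's inequality and induction yield

$$\mathbb Ee_j\le\varepsilon_j=G^2(\varepsilon_0/G^2)^{2^{-j}}.\tag{4}$$

Take $j=k$, and use $n'\ge n/(2k)$ and $d\le1$. ∎

## Appendix B: Lower Bound

### B.1 Hiding one bit

Consider a family of MDPs indexed by $\theta$. States are pairs $(v,y)$ with $y\in\{\pm1\}$, and all candidate Q-functions depend only on $v$ and the action. Call a learner *blind* if it sees only $v$ in each state, both in training and when its output policy runs.

For $\psi\in\{\pm1\}^K$, define the *masked* MDP with states $(v,i,y\psi_i)$. The index $i$ is drawn uniformly from $\{1,\dots,K\}$, afresh at every step. Given $\psi$, the masked state determines $(v,y)$. So this is a fully observed MDP with the same rewards, values and expert. Its state set and its class $\mathcal Q$ do not depend on $\psi$.

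**Lemma B.1.** Fix a bound $n_0$ on the number of states seen in training. For each $\theta$, fix a continuous convex loss of the law of $(v_t,a_t)_{t\le\ell}$ under the output policy. For every learner on the masked family there is a blind learner whose expected loss is at most the original one, averaged over uniform $\psi$, plus $o(1)$ as $K\to\infty$. The error term is uniform over learners.

*Proof.* The blind learner simulates the given one by attaching a uniform index and an independent uniform sign to each $v$. Its output policy does the same.

In the masked problem, draw $\psi_i$ when index $i$ first occurs. Then $y\psi_i$ is a fresh uniform sign unless $i$ has occurred before. So the two training runs can be coupled to agree except with probability $n_0^2/K$.

Given the training run, the unused signs of $\psi$ remain uniform. The law of the first $\ell$ steps of the output policy, averaged over these signs, is thus within $(n_0+\ell)^2/K$ in total variation of the law under the blind policy. Jensen's inequality and uniform continuity of the loss complete the proof. ∎

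It therefore suffices to prove average-case lower bounds for blind learners and then choose $K$ large.

### B.2 Proof of Proposition 3.2

Since $b\ge1$, we have $c_0\le c_1\le\dots\le c_k\le1$. Put $h_j=\tanh c_j$, so that $\frac34c_j\le h_j\le c_j$. Let $\lambda=0$ if $N\le M$ and $\lambda=1$ otherwise.

**The MDPs.** The parameter is $\theta\in\{\pm1\}^m$ and the actions are $\pm1$. A state consists of a visible part $(t,x,o)$ and a hidden bit $y$. The context $x$ is uniform on $\{1,\dots,m\}$ and stays fixed during the episode. The signal $o$ lies in $\{-1,0,1\}$. Initially $o=0$ and $y=1$.

At a step outside $U$, the next state has $o'=0$ and $y'=y$. At step $t_j$, define

$$z_1=\lambda\theta_xc_1h_1,\qquad z_j=\frac{2c_jh_j}{h_{j-1}}\,y\quad(j\ge2),$$

and draw $(o',y')\in\{\pm1\}^2$ with probability

$$\frac14\Big(1+o'\,\frac{c_ja-z_j}B+y'\,\frac a2\Big).\tag{5}$$

We have $|z_j|\le8b/3=B/6$. So $|c_ja-z_j|/B\le1/4$, and every probability in (5) is at least $1/16$.

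The reward is

$$r=\begin{cases}\theta_x(Bo+z_j)-\log(2\cosh c_j)&\text{at step }t_j,\\ \theta_xBo-\log2&\text{at steps outside }U,\\ \theta_xBo&\text{on the last layer.}\end{cases}$$

It depends only on the state, and $|r|\le2B$. By (5), $B\,\mathbb E[o'\mid s,a]=c_ja-z_j$. Backward induction now gives $V^*=\theta_xBo$ on every layer, and

$$Q^*=\theta_xBo+\theta_xc_ja-\log(2\cosh c_j)\quad\text{at step }t_j.$$

Outside $U$, $Q^*=\theta_xBo-\log2$. These $2^m$ functions do not involve $y$, and they form $\mathcal Q$. The expert's action at $t_j$ has mean $\theta_xh_j$, independently of the past given $x$. Its other actions are uniform and have no effect.

**Cancellation.** Fix the context. Let $(o_j,y_j)$ be the pair drawn at step $t_j$ under the expert, and put $\sigma=c_1h_1/B$. The first pair has law

$$\tfrac14\big(1+(1-\lambda)\theta_x\sigma\,o+\theta_xh_1\,y/2\big).\tag{6}$$

Suppose $y_{j-1}$ has mean $\theta_xh_{j-1}/2$ and is independent of $o_1,\dots,o_{j-1}$. Conditionally on those signals,

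$$\mathbb E[c_ja-z_j]=\theta_xc_jh_j-\frac{2c_jh_j}{h_{j-1}}\cdot\frac{\theta_xh_{j-1}}2=0.$$

So $(o_j,y_j)$ has conditional law $\frac14(1+\theta_xh_j\,y/2)$. Hence $o_j$ is a fresh uniform sign, and the supposition holds at $j$. By induction, *if the $o$-term in (6) is absent, the law of the whole visible demonstration in context $x$ does not depend on $\theta_x$.*

**Indistinguishability.** Let $\theta$ and $\theta'$ differ only in coordinate $x$. We compare the laws of a blind learner's training transcript.

If $\lambda=0$, the dynamics do not depend on $\theta$. Deleting the $o$-term of (6) in context $x$ gives a reference transcript law common to $\theta$ and $\theta'$. The $\chi^2$-divergence of (6) from its modified version is at most $2\sigma^2$. So the KL divergence of either transcript from the reference is at most $2\sigma^2N/m$. By Pinsker's inequality, the two transcripts are within $2\sigma\sqrt{N/m}$ in total variation.

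If $\lambda=1$, the visible demonstrations do not depend on $\theta$. The dynamics differ only at step $t_1$ in context $x$. There the probabilities in (5) differ by $\sigma/2$ and are at least $1/16$, so the KL divergence is at most $16\sigma^2$. The chain rule bounds the transcript divergence by $16\sigma^2M/m$, even for adaptive episodes. The total variation is at most $3\sigma\sqrt{M/m}$.

Since $\sigma\le c_1^2/B=c_0/16$, the total variation is at most $3/16$ in both cases. For uniform $\theta$, any estimate of $\theta_x$ is therefore wrong with probability at least $13/32$.

**The loss.** Let $g_x$ be the mean of the output policy's action at step $t_k$ in context $x$. Data processing and $d\ge\mathrm{TV}^2/2$ give

$$d(\mathbb P^{\hat\pi},\mathbb P^E)\ge\frac1{8m}\sum_x(g_x-\theta_xh_k)^2.\tag{7}$$

The right side is a convex loss to which Lemma B.1 applies.

For a blind learner, let $g_x^0$ be the same mean computed in the dynamics with $\lambda=0$. It is a function of the learner's output alone. The two dynamics differ at one step, by at most $\sigma/2$ in total variation, so $|g_x-g_x^0|\le\sigma\le h_k/16$. Estimate $\theta_x$ by the sign of $g_x^0$, breaking ties arbitrarily. Whenever this estimate is wrong, $|g_x-\theta_xh_k|\ge\frac{15}{16}h_k$.

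The expectation of the right side of (7) is therefore at least

$$\frac18\cdot\frac{13}{32}\cdot\Big(\frac{15}{16}\Big)^2h_k^2\ge\frac{c_k^2}{40}.$$

Lemma B.1 with large $K$ gives the claim. ∎

### B.3 Consequences

**Proof of the lower bound in Theorem 3.3.** Let $n=\min\{N,M\}$ and

$$c_k=\min\Big\{1,\ b\big(\sqrt{m/n}\,/\,b\big)^{2^{-k}}\Big\}.$$

Then $c_0=b(c_k/b)^{2^k}\le\sqrt{m/n}$ and $c_k^2\ge\varphi(n)/256$. Apply Proposition 3.2. ∎

**Proof of Corollary 3.4.** Use the construction with $m=1$, $B=16$, $\lambda=0$ and $c_k=1/2$. Then $|r|\le20$ and $c_j=2^{-2^{k-j}}$. For every $M$, the two blind transcripts are within $2\sigma\sqrt N\le1/8$ in total variation.

Summing (3) along a trajectory gives $J(\pi)=\text{const}+\theta\sum_jc_j\,\mathbb E_\pi a_{t_j}$. For a blind learner and uniform $\theta$, each $\mathbb E[\theta a_{t_j}]$ is at most $1/8$. The average gap is thus at least

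$$\tfrac12\tanh\tfrac12-\tfrac18\sum_jc_j\ge0.231-\tfrac{0.82}8>\tfrac18.$$

The gap is linear in the action law, so Lemma B.1 applies. ∎

## Appendix C: Discounted Problems

**Proof of Theorem 4.1.** Let $k=\lceil\log_2\log_2n\rceil$, so that $\gamma^k=\Theta((\log n)^{-\log_2(1/\gamma)})$.

For the upper bound, run Algorithm 1 on the first $k$ steps with $\gamma V_{Q'}$ in place of $V_{Q'}$. Lemma 3.1 and (4) hold with the same proofs. For large $n$ we have $\varepsilon_0/G^2\le n^{-1/2}$. Since $\log_2n\ge2^{k-1}$, for $t\le k$,

$$\mathbb E\,d(\mathbb P_t^{\hat\pi},\mathbb P_t^E)\le G^2n^{-2^{-t-1}}\le G^2\,2^{-2^{k-t-2}}.$$

The risk is therefore at most

$$\gamma^k+G^2\gamma^k\sum_{i\ge0}\gamma^{-i-1}2^{-2^{i-2}}=O(\gamma^k).$$

For the lower bound, use Appendix B.2 with $m=1$, $U=\{1,\dots,k\}$, $c_k=1/2$, and with $16$ in place of $B$ in the kernel (5). Keep the time index in the state. After layer $k+1$, move to one unmasked absorbing state with $o=0$.

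In the rewards, replace $\theta Bo$ by $16\theta o/\gamma$. From layer $k+1$ onward, use the reward formula for steps outside $U$. The discounted soft Bellman equation then gives $V^*=16\theta o/\gamma$, which is bounded by $32$, and the expert is unchanged.

Since $n\le4^{2^k}=1/c_0^2$, the proof of Proposition 3.2 applies. It bounds the error in the law of $a_k$, and this action is part of $\mathbb P_t$ for every $t\ge k$. The risk is at least $\gamma^{k-1}/200$. ∎

**Proof of Proposition 4.2.** Use states $(o,y)\in\{\pm1\}^2$, uniform initially, with $y$ hidden and no time index. For both $\theta=\pm1$, use the kernel

$$\tfrac14\Big(1+o'\,\frac{a-2y/\gamma}{16}+y'\,\frac a2\Big),$$

and set $r=\theta(16o+2y)/\gamma-\log(2\cosh1)$. The soft Bellman equation is solved by

$$V^*=16\theta o/\gamma,\qquad Q^*=V^*+\theta a-\log(2\cosh1).$$

So the expert's actions have mean $\theta h$ at every state, where $h=\tanh1$.

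Draw $(s,s')$ as in the statement. The law of $s$ is a mixture of the initial law, with weight $1-\gamma$, and the law of $s'$, with weight $\gamma$. This gives $\mathbb Ey=\gamma\theta h/2$. Hence $\mathbb Eo'=0$, and then $\mathbb Eo=0$. Neither the initial law nor the kernel has a product term, so $\mathbb E[oy]=0$. It follows that

$$\mathbb E[oo']=\frac{\theta h\,\mathbb Eo-2\,\mathbb E[oy]/\gamma}{16}=0.$$

Thus $(o,o')$ is uniform for both values of $\theta$, and a blind learner's output is independent of $\theta$.

As before, $J(\pi)=\text{const}+\theta\sum_t\gamma^{t-1}\mathbb E_\pi a_t$. The average gap of a blind learner is exactly $h/(1-\gamma)$, and $h>3/4$. Truncate the sum at a large $\ell$ and apply Lemma B.1. ∎

## Appendix D: Proof of Theorem 5.1

Put $\eta=\varepsilon/(512AH^2)$. Throughout, the event $\{t\le\tau\}$ is determined before $a_t$ is drawn.

**Step 1: the comparison identifies the expert.** The summands of $\Xi_{Q^*}$ have conditional mean zero given $(s_t,a_t)$. So $\Xi_{Q^*}$ has mean zero under every policy, and

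$$T(Q^*,Q')=0\quad\text{for all }Q'.$$

When $Q'=Q^*$, telescoping gives

$$\sum_{t\le\tau}\log\frac{\pi_Q(a_t|s_t)}{\pi_E(a_t|s_t)}=\Delta(s_{\tau+1})-\Delta(s_1)+\Xi_Q-\Xi_{Q^*}.$$

The law of $s_1$ does not depend on the policy. Let $\bar{\mathbb P}$ denote the law of a trajectory stopped at $s_{\tau+1}$. Taking expectations under $\pi_Q$ and $\pi_E$ and subtracting, we obtain

$$T(Q,Q^*)=\mathrm{KL}(\bar{\mathbb P}^{\pi_Q}\|\bar{\mathbb P}^E)+\mathrm{KL}(\bar{\mathbb P}^E\|\bar{\mathbb P}^{\pi_Q}).\tag{8}$$

**Step 2: every comparison can be estimated.** Let $\pi$ be $\pi_Q$ or $\pi_{Q'}$, and put

$$W=\prod_{t\le\tau}\frac{\pi(a_t|s_t)}{\tilde\mu(a_t|s_t)},\qquad\kappa(s)=\sum_a\frac{\pi(a|s)^2}{\tilde\mu(a|s)}.$$

Since $\tilde\mu\ge1/(2AH)$, we have $\kappa\le2AH$. We also have

$$\sum_a\frac{(\mu-\tilde\mu)^2}{\tilde\mu}\le\frac1H,\qquad(\pi-\mu)^2\le4(\sqrt\pi-\sqrt\mu)^2.$$

Therefore

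$$\kappa=1+\sum_a\frac{(\pi-\tilde\mu)^2}{\tilde\mu}\le1+\frac2H+32AH\,d(\pi,\mu).$$

By the definition of $\tau$, $D_{\tau-1}(\pi,\mu)\le4\alpha$. Bounding the last factor separately gives $\prod_{t\le\tau}\kappa(s_t)\le2e^3AH$ on every path. The variable $W^2/\prod_{t\le\tau}\kappa(s_t)$ has mean one under $\tilde\mu$, so $\mathbb E_{\tilde\mu}W^2\le2e^3AH$.

Realizability gives $|r|\le2B$, so the integrands in (2) are bounded by $6BH$. Weighting by $W$ estimates their $\pi$-expectations without bias.

For $M_0\ge C\log(1/\delta')$ independent samples of variance at most $v$, median-of-means has error $O(\sqrt{v\log(1/\delta')/M_0})$ with probability $1-\delta'$ [16]. So $O(AH^3B^2L/\eta^2)$ fresh episodes per round suffice for all pairs.

For the demonstration term, apply Hoeffding's inequality with a union bound over all triples $(\mu,Q,Q')$. This needs $O(B^2L/\eta^2)$ demonstrations and permits their reuse across rounds.

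With the stated budgets and probability at least $1-\delta$, we thus have $|\hat T-T|\le\eta$ for all pairs in all rounds. We work on this event.

**Step 3: each round advances one step.** Let $\pi_i$ be the policy chosen in round $i$, with $\pi_0$ the initial policy. Let $\tau$ be the stopping time for the chosen candidate and $Q^*$, relative to $\mu=\pi_{i-1}$.

The score of $Q^*$ is at most $\eta$, so the chosen candidate has $T(Q,Q^*)\le2\eta$. By (8), the chain rule and $2d\le\mathrm{KL}$,

$$\mathbb E_ED_\tau(\pi_i,\pi_E)\le\eta,\qquad d(\bar{\mathbb P}^{\pi_i},\bar{\mathbb P}^E)\le\eta.\tag{9}$$

Consider a path on which $D_{i-1}(\pi_{i-1},\pi_E)\le\alpha$ and $D_\tau(\pi_i,\pi_E)\le\alpha$. Suppose $\tau<i$. Then $D_\tau(\pi_E,\mu)\le\alpha$, and the triangle inequality for $\sqrt{D_\tau}$ gives $D_\tau(\pi_i,\mu)\le4\alpha$. This contradicts stopping at $\tau<H$. So on this path $\tau\ge i$ and $D_i(\pi_i,\pi_E)\le\alpha$.

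Markov's inequality, (9) and induction from $D_0=0$ now give

$$\mathbb P^E\big(\tau<i\ \text{ or }\ D_i(\pi_i,\pi_E)>\alpha\big)\le i\eta/\alpha.$$

**Step 4: removing the stop.** In the last round, put $p=\mathbb P^E(\tau<H)\le H\eta/\alpha$ and $p'=\mathbb P^{\pi_H}(\tau<H)$. By (9), $\sqrt{p'}\le\sqrt p+\sqrt{2\eta}$.

On $\{\tau=H\}$ the stopped trajectory is the whole trajectory. By Cauchy–Schwarz, the other stopped trajectories contribute at most $\sqrt{pp'}$ to the affinity $1-d(\bar{\mathbb P}^{\pi_H},\bar{\mathbb P}^E)$. Hence

$$d(\mathbb P^{\pi_H},\mathbb P^E)\le\eta+\sqrt{pp'}\le2(\eta+p)\le4H\eta/\alpha=\varepsilon.\qquad∎$$
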